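# Large Stepsizes Make FedAvg Find Its Slowest Device: Logistic Regression with Randomly Split Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Federated Averaging (`FedAvg`) for separable multinomial logistic regression when the data are split uniformly at random among devices that take different numbers of local steps. The known guarantee for arbitrary stepsizes and step counts scales as $1/(RT_{\min})$, where $R$ is the number of rounds and $T_{\min}$ is the smallest step count. We determine how far $T_{\min}$ can be improved when the local stepsize is small. For a fixed margin and a fixed per-round stepsize, it can be replaced by an explicit quantity $T_{\rm eff}$ that moves from the arithmetic mean of the step counts to their harmonic mean as $R$ grows. This is tight up to logarithms for every system of devices. The improvement disappears once the per-round stepsize and the inverse margin are polylogarithmic in the sample size. We construct a dataset on which the instability of `FedAvg` detects a sample held by a straggler and then misclassifies that sample. On this dataset the $T_{\min}$ bound is attained, up to polylogarithmic factors, at every sufficiently large stepsize.

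## I. Introduction

Devices in a federated system rarely run at the same speed, so they complete different numbers $T_1,\dots,T_m$ of local steps in a round of `FedAvg` [2]. In general this biases the algorithm toward a reweighted objective [3]. On separable logistic regression all the local losses can vanish together, and the remaining issue is the rate.

Separable data also permit very large stepsizes, both for gradient descent [4] and for `FedAvg` with equal step counts [5]. Wong, Wai and Yau [1] extended this to unequal step counts and several classes. Their general bound depends on $T_{\min}$. For nearly equal step counts they obtain an asymptotic rate in terms of the arithmetic mean $T_{\rm avg}$. In their experiments, deliberately giving the hard samples to a slow device hurts, while on a random split $T_{\rm avg}$ appears to predict the loss. This suggests that $T_{\min}$ only reflects adversarial placement of the data, and leads to the question:

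> *Does a random split of the data protect `FedAvg` from its slowest device, and if so, which mean of the step counts determines the rate?*

The answer depends on the stepsize. Our contributions are as follows.

- We replace $T_{\min}$ by a shifted harmonic mean $T_{\rm eff}$. The constant in this bound is absolute for small per-round stepsizes. Otherwise it is exponential in a power of the stepsize divided by the margin.
- We prove a lower bound with the same $T_{\rm eff}$ for all step counts, device sizes, stepsizes and horizons. In particular, heterogeneity does not vanish asymptotically under a random split.
- Our main result is that with large stepsizes the bound of [1] is tight up to polylogarithmic factors, even under a random split. With $n$ samples and one straggler among $m$ devices, the same dataset is separated in $\widetilde{\mathcal O}(n)$ rounds with a small stepsize, but needs $\widetilde\Omega(mn)$ rounds with constant probability at any large one.

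**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $[n]=\{1,\dots,n\}$, and $\mathbf 1_k$ for the $k$th basis vector of $\mathbb R^K$. The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants, and a tilde also hides polylogarithmic factors.

## II. Problem Setup and FedAvg Algorithm

A model $\mathbf W\in\mathbb R^{K\times d}$ has rows $\mathbf w_1,\dots,\mathbf w_K$, with $K\ge2$. A sample $(\mathbf x,y)$ has class probabilities $P_k\propto\exp(\mathbf w_k^\top\mathbf x)$ and loss $\ell(\mathbf W)=-\log P_y$. Device $i\in[m]$ has $n_i\ge1$ slots, and $\ell_{ij}$ is the loss of the sample in slot $(i,j)$. With $n=\sum_in_i$ and $p_i=n_i/n$, let
$$\mathcal L_i=\frac1{n_i}\sum_{j}\ell_{ij},\qquad \mathcal L=\sum_ip_i\mathcal L_i .$$

`FedAvg` starts at $\mathbf W^{(0)}=0$. In round $r\ge0$, device $i$ sets $\mathbf D_{i,0}=\mathbf W^{(r)}$ and computes
$$\mathbf D_{i,t+1}=\mathbf D_{i,t}-\eta_l\nabla\mathcal L_i(\mathbf D_{i,t}),\qquad 0\le t<T_i .$$
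The server then sets $\mathbf W^{(r+1)}=\mathbf W^{(r)}+\eta_g\sum_ip_i(\mathbf D_{i,T_i}-\mathbf W^{(r)})$. With $\bar\eta=\eta_g\eta_l$, this reads
$$\mathbf W^{(r+1)}=\mathbf W^{(r)}-\mathsf S\big[\nabla\ell_{ij}(\mathbf D_{i,t})\big],\qquad \mathsf S[\,\cdot\,]:=\frac{\bar\eta}{n}\sum_{i=1}^m\sum_{j=1}^{n_i}\sum_{t=0}^{T_i-1}[\,\cdot\,].\tag{1}$$

Let $T_{\min}$ and $T_{\max}$ be the extreme step counts, and put
$$T_{\rm avg}=\sum_ip_iT_i,\qquad T_{\rm har}=\Big(\sum_i\frac{p_i}{T_i}\Big)^{-1},\qquad \eta=\bar\eta T_{\rm avg},\qquad \delta=\eta_lT_{\max}.$$
We call $\eta=\mathsf S[1]$ the *per-round stepsize*. The parameter $\delta$ controls local drift. A sample on device $i$ has *weight* $\omega_i=\bar\eta T_i/n$, and $\omega_i\le\eta$. We measure performance by $\overline{\mathcal L}_R=\frac1R\sum_{r<R}\mathcal L(\mathbf W^{(r)})$.

**Assumption 1 (Bounded features).** Every sample has $\|\mathbf x\|\le1$.

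**Assumption 2 (Margin).** Some $\mathbf W_\star$ with $\|\mathbf W_\star\|\le1$ satisfies $(\mathbf w_{\star,y}-\mathbf w_{\star,k})^\top\mathbf x\ge\gamma>0$ for every sample $(\mathbf x,y)$ and every $k\ne y$.

These imply $\gamma\le\sqrt2$. Under them, [1, Theorem 3] gives, for every split,
$$\overline{\mathcal L}_R=\mathcal O\!\left(\frac{1+\log^2(\gamma^2\eta R(K-1))+\eta^2+\delta^4}{\gamma^2\,\bar\eta R\,T_{\min}}\right).\tag{2}$$
If also $\max_i|T_i/T_{\rm avg}-1|\le\gamma/(20\sqrt K)$, then [1, Corollary 6] gives
$$\limsup_{r\to\infty}\,r\,\mathcal L(\mathbf W^{(r)})\le\frac{16}{\gamma^2\bar\eta T_{\rm avg}}.\tag{3}$$

To our knowledge, these are the best available bounds for unequal step counts in this setting. The sharper analyses of the unstable phase in [6]–[8] concern a single machine. Harmonic means of device speeds also occur in asynchronous stochastic optimization [9], [10], where they come from gradient variance. Here the gradients are exact, and the only randomness is the split.

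**Assumption 3 (Random split).** A fixed dataset of $n$ samples is assigned to the $n$ slots by a uniformly random bijection.

This covers i.i.d. samples, by conditioning on the pooled dataset.

## III. Convergence Analysis under a Random Split

We state the results first and then prove them. For a horizon $R$, define
$$s_i=\frac{\bar\eta RT_i}{n},\qquad T_{\rm eff}=\frac{\sum_ip_iT_i/(1+s_i)}{\sum_ip_i/(1+s_i)} .$$
Equivalently, $T_{\rm eff}+n/(\bar\eta R)$ is the $p$-weighted harmonic mean of the numbers $T_i+n/(\bar\eta R)$. Chebyshev's sum inequality gives $T_{\rm har}\le T_{\rm eff}\le T_{\rm avg}$. Moreover, $T_{\rm eff}\ge T_{\rm avg}/2$ while all $s_i\le1$, and $T_{\rm eff}\le2T_{\rm har}$ once all $s_i\ge1$. We will use the identity
$$\frac1{\bar\eta RT_{\rm eff}}=\frac{1-\psi}{n\psi},\qquad\psi:=\sum_i\frac{p_is_i}{1+s_i}.\tag{4}$$
Finally, set $B_0=(1+\eta+\log K)/\gamma>1$ and $B=B_0+(\log R)/\gamma$.

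**Theorem 4.** *Suppose Assumptions 1–3 hold and $\delta\le\gamma/8$. For every $\eta_g>0$ and $R\ge1$,*
$$\mathbb E\,\overline{\mathcal L}_R=\mathcal O\!\left(\frac{A\,B^3}{\bar\eta R\,T_{\rm eff}}\right),$$
*where $A=1$ if $\eta\le1/4$, and $A=\exp(\mathcal O(B_0^3))$ otherwise.*

The gain $T_{\rm eff}/T_{\min}$ over (2) can be as large as order $m$ with $m$ devices of equal size. The next result shows that $T_{\rm eff}$ is the right quantity at every horizon.

**Theorem 5.** *Let $\gamma\le1$ and $n\ge\gamma^{-2}$. For all $(n_i,T_i)_{i\le m}$, all $\eta_l,\eta_g>0$ and all $R\ge1$, there is a dataset with $K=2$ satisfying Assumptions 1 and 2 for which, under a random split,*
$$\mathbb E\,\overline{\mathcal L}_R\ge\frac1{60}\min\Big\{1,\ \frac1{\gamma^2\bar\eta R\,T_{\rm eff}}\Big\}.$$
*There is also such a dataset with $\liminf_{r\to\infty}r\,\mathbb E\,\mathcal L(\mathbf W^{(r)})\ge1/(4\gamma^2\bar\eta T_{\rm har})$.*

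For $K=2$, fixed $\eta$ and $\gamma$, and $\bar\eta RT_{\rm eff}\ge1$, the two theorems agree up to a factor of order $(1+\log R)^3$. The last claim shows that (3) cannot be extended to any system with $T_{\rm avg}>64\,T_{\rm har}$, even under a random split.

The harmonic mean has a simple interpretation: a hard sample lands on device $i$ with probability $p_i$ and then costs $1/T_i$. Since (2) is polynomial in $\eta$ and $1/\gamma$, one might expect that $A$ can be made polynomial too. Our main result shows that it cannot. With a large stepsize, the dynamics can choose which sample is hard after the split has been drawn.

**Theorem 6.** *Let $n$ exceed an absolute constant, let $\Lambda=\lceil\log_2n\rceil$, and let $\Lambda^5/n\le q\le\Lambda^{-5}$. There is a dataset depending only on $n$ and $q$, with $K=4$ and $d\le2\Lambda+5$, that satisfies Assumptions 1 and 2 with $\gamma=\Lambda^{-4}$ and has the following property.*

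*Consider any system in which every $T_i\in\{T_{\min},T_{\max}\}$, $2\le T_{\max}/T_{\min}\le n$, and the slow devices have $qn$ slots in total. Take any stepsizes with $\eta\ge\Lambda^9$ and $\delta\le n^{-2}$, and let*
$$R=\Big\lfloor\frac{n\,T_{\rm avg}}{\Lambda^4\,T_{\min}}\Big\rfloor .$$
*With probability at least $3/16$ over the random split, each of $\mathbf W^{(1)},\dots,\mathbf W^{(R)}$ misclassifies a sample, and*
$$\overline{\mathcal L}_R\ \ge\ \frac{\eta}{8\Lambda^3n}\ \ge\ \frac1{16\Lambda^{15}}\cdot\frac{\eta^2}{\gamma^2\,\bar\eta R\,T_{\min}}.\tag{5}$$

In this regime the numerator of (2) is $\Theta(\eta^2)$. Thus (5) matches (2) up to $\mathcal O(\log^{15}n)$, uniformly over all $\eta\ge\Lambda^9$. Since $\delta$ is tiny, the effect comes from the server step and not from local drift.

**Corollary 7.** *Let $n$ be large and $\Lambda^5\le m\le n/\Lambda^5$. Take $m$ devices of equal size, one of which takes $m$ times fewer local steps than the others, and let $\delta\le n^{-2}$. Split the dataset of Theorem 6 with $q=1/m$ at random.*

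1. *If $\eta=1/4$, then with probability at least $0.99$ some iterate within $\mathcal O(n\Lambda^{15})$ rounds classifies every sample correctly.*
2. *If $\eta\ge\Lambda^9$, then with probability at least $3/16$ no iterate within $mn/(2\Lambda^4)$ rounds does so.*

*Moreover, Theorem 4 is false with $A=\exp(o(B_0^{1/13}))$.*

**Remark 8.** The proof of Theorem 4 uses the split comparator of [4], as adapted in [1], and the descent argument for the logarithm of the loss used in [1]. It compares two runs as in algorithmic stability [11]–[14], except that our runs exchange a sample between a slow and a fast device. For Theorem 6, making gradient descent record and later exploit its random input is in the spirit of the generalization lower bounds [15], [16]. Extra samples that set up a chosen state in the first step are used in [7].

### A. Proof of Theorem 4

We need three preliminary lemmas, which are proved in the appendices.

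**Lemma 9.** *For every sample, with $G=1-P_y\le\ell$:*

1. *$\nabla\ell=-\sum_{k\ne y}P_k(\mathbf 1_y-\mathbf 1_k)\mathbf x^\top$, so $\|\nabla\ell\|\le\sqrt2\,G$ and $-\langle\nabla\ell,\mathbf W_\star\rangle\ge\gamma G$.*
2. *$0\preceq\nabla^2\ell\preceq\min\{\frac12,2\ell\}\mathbf I$ and $\|\nabla\ell\|^2\le\min\{1,2\ell\}\,\ell$.*
3. *$\log P_k$ and $\log\ell$ are $\sqrt2$-Lipschitz in $\mathbf W$.*
4. *$\ell(\mathbf V)\le2\ell(\mathbf V')+\frac12\|\mathbf V-\mathbf V'\|^2$ for all $\mathbf V,\mathbf V'$.*

In particular $\|\mathbf D_{i,t}-\mathbf W^{(r)}\|\le\sqrt2\,\delta$. Hence, for every sample, wherever it is stored,
$$\frac{P_k(\mathbf D_{i,t})}{P_k(\mathbf W^{(r)})},\ \ \frac{\ell(\mathbf D_{i,t})}{\ell(\mathbf W^{(r)})}\ \in\ [e^{-2\delta},e^{2\delta}]\subset[\tfrac23,\tfrac32].\tag{6}$$

**Lemma 10.** *Perform one round from $\mathbf W$ and one from $\widetilde{\mathbf W}$, with arbitrary matrices $\mathbf Z_{ijt}$ and $\widetilde{\mathbf Z}_{ijt}$ in place of the sample gradients. Let $\partial$ denote the difference between the two runs and let $+$ mark the new server iterate. Then*
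$$\|\partial\mathbf W_+\|^2\le\|\partial\mathbf W\|^2-2\,\mathsf S\big[\langle\partial\mathbf Z,\partial\mathbf D\rangle\big]+\eta_l\,\mathsf S\big[\|\partial\mathbf Z\|^2\big]+\big\|\mathsf S[\partial\mathbf Z]\big\|^2 .$$

**Lemma 11.** *Let $F=\bar\eta\sum_ip_iT_i\mathcal L_i$ and $\delta\le\gamma/8$. For every split,*
$$\max_{r\le R}\|\mathbf W^{(r)}\|=\mathcal O(B),\qquad\sum_{r<R}F(\mathbf W^{(r)})=\mathcal O(B^2).$$
*Moreover, $F(\mathbf W^{(r)})\le1/24$ for all $r\ge r_0$, where $r_0=\mathcal O(B_0^2\log^2(2B_0))$ does not depend on the split.*

Lemma 11 bounds the weighted loss. The key step is to show that this budget cannot concentrate on slow devices. Write $M_i=\mathbb E\,\frac1R\sum_{r<R}\mathcal L_i(\mathbf W^{(r)})$.

**Lemma 12.** *If $T_i<T_{i'}$, then $(1+s_i)M_i\le\mathcal O(AB)\,(1+s_{i'})M_{i'}$.*

*Proof.* Fix a split, and let $\ell_a$ and $\ell_b$ be the losses in slots $(i,1)$ and $(i',1)$. Tildes refer to the run with these two samples exchanged. Define
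$$X_r=\ell_a(\mathbf W^{(r)})+\ell_b(\widetilde{\mathbf W}^{(r)}),\qquad Y_r=\ell_b(\mathbf W^{(r)})+\ell_a(\widetilde{\mathbf W}^{(r)}),\qquad\Delta_r=\|\partial\mathbf W^{(r)}\|^2 .$$
So $X_r$ is the loss in the slow slot and $Y_r$ the loss in the fast slot, summed over the two runs. Lemma 9(4) gives
$$X_r\le2Y_r+\Delta_r.\tag{7}$$

*Quiet rounds.* Call round $r$ quiet if $\eta\le1/4$ or $r\ge r_0$. For each slot and local step, let
$$H=\min\{1,\ 2\ell(\mathbf D)+2\widetilde\ell(\widetilde{\mathbf D})\},$$
where $\ell$ and $\widetilde\ell$ are the losses in that slot in the two runs. In a quiet round, (6) and Lemma 11 give
$$\mathsf S[H]\le\min\big\{\eta,\ 3F(\mathbf W^{(r)})+3\widetilde F(\widetilde{\mathbf W}^{(r)})\big\}\le\tfrac14 .$$
By Cauchy–Schwarz, $\|\mathsf S[\partial\mathbf Z]\|^2\le\frac14\mathsf S[\|\partial\mathbf Z\|^2/H]$. Since $\eta_l\le1/4$ and $H\le1$, Lemma 10 yields
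$$\Delta_{r+1}\le\Delta_r+\mathsf S\Big[-2\langle\partial\mathbf Z,\partial\mathbf D\rangle+\frac{\|\partial\mathbf Z\|^2}{2H}\Big].$$
We bound the summand slot by slot.

In an unchanged slot, $\partial\mathbf Z$ is the mean Hessian along $[\widetilde{\mathbf D},\mathbf D]$ applied to $\partial\mathbf D$. By Lemma 9(2) and convexity of $\ell$, this Hessian lies between $0$ and $H\mathbf I$. Thus $\|\partial\mathbf Z\|^2\le H\langle\partial\mathbf Z,\partial\mathbf D\rangle$, and the summand is nonpositive.

In an exchanged slot, Lemma 9(2) gives $\|\partial\mathbf Z\|^2/(2H)\le\ell(\mathbf D)+\widetilde\ell(\widetilde{\mathbf D})$. For the slow slot, convexity and (6) then bound the summand by
$$2\big[\ell_a(\widetilde{\mathbf D})+\ell_b(\mathbf D)\big]-\big[\ell_a(\mathbf D)+\ell_b(\widetilde{\mathbf D})\big]\le3Y_r-\tfrac23X_r .$$
For the fast slot, Lemmas 9(1) and 11 bound it by
$$\big(2\sqrt2\,\|\partial\mathbf D\|+1\big)\big[\ell_b(\mathbf D)+\ell_a(\widetilde{\mathbf D})\big]=\mathcal O(B)\,Y_r .$$
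As $\omega_i\le\omega_{i'}$, every quiet round $r<R$ satisfies
$$\Delta_{r+1}+\tfrac23\omega_iX_r\le\Delta_r+\mathcal O(B)\,\omega_{i'}Y_r.\tag{8}$$

*Other rounds.* On a device $v$, let $Q_v$ be the largest norm, over the local steps, of the difference between the local gradients of the two runs. Put $\sigma_i=\sqrt{3X_r}$, $\sigma_{i'}=\sqrt{3Y_r}$, and $\sigma_v=0$ for the remaining devices. Lemma 9(2) and (6) give
$$Q_v\le\tfrac12\big(\sqrt{\Delta_r}+\delta Q_v\big)+\sigma_v/n_v ,$$
so $Q_v\le\sqrt{\Delta_r}+2\sigma_v/n_v$. By (1),
$$\sqrt{\Delta_{r+1}}\le(1+\eta)\sqrt{\Delta_r}+2\omega_i\sqrt{3X_r}+2\omega_{i'}\sqrt{3Y_r}.$$
Squaring and using (7) and $\omega_i\le\omega_{i'}\le\eta$, we get, for an absolute constant $C\ge1$,
$$\Delta_{r+1}+\tfrac23\omega_iX_r\le C(1+\eta)^2\big(\Delta_r+\omega_{i'}Y_r\big).\tag{9}$$

*Summation.* If $\eta\le1/4$, all rounds are quiet and we take $A=1$. Otherwise (9) is needed at most $r_0$ times, and we take $A=(C(1+\eta)^2)^{r_0}=\exp(\mathcal O(B_0^3))$. Let $\bar X$ and $\bar Y$ be the averages over $r<R$. Starting from $\Delta_0=0$, inequalities (8) and (9) give
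$$\Delta_r+\tfrac23\omega_i\sum_{r'<r}X_{r'}\le\mathcal O(AB)\,s_{i'}\bar Y\qquad\text{for all }r\le R .$$
This bounds both $s_i\bar X$ and $\max_{r\le R}\Delta_r$. Together with (7), it gives $(1+s_i)\bar X\le\mathcal O(AB)(1+s_{i'})\bar Y$.

The exchanged split is again uniform, and the algorithm is symmetric in the slots of each device. Hence $\mathbb E\bar X=2M_i$ and $\mathbb E\bar Y=2M_{i'}$. ∎

For every pair of devices $i,i'$ we now have
$$\frac{s_{i'}M_i}{1+s_{i'}}\le\frac{s_iM_i}{1+s_{i'}}+\mathcal O(AB)\,\frac{s_{i'}M_{i'}}{1+s_i}.$$
The first term suffices when $s_{i'}\le s_i$, and the second suffices otherwise by Lemma 12. Multiplying by $p_ip_{i'}$ and summing gives
$$\psi\;\mathbb E\,\overline{\mathcal L}_R\le\mathcal O(AB)\,(1-\psi)\sum_ip_is_iM_i .$$
The last sum equals $\frac1n\mathbb E\sum_{r<R}F(\mathbf W^{(r)})=\mathcal O(B^2/n)$. Identity (4) completes the proof. ∎

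### B. Proof of Theorem 5

Choose positive integers $J\le\gamma^{-2}$ and $\kappa\le n/J$, and orthonormal vectors $\mathbf e_0,\dots,\mathbf e_J$. The dataset has $\kappa$ copies of each of $\mathbf e_1,\dots,\mathbf e_J$, and its other samples equal $\mathbf e_0$. All labels are 1. The model $\mathbf w_1=-\mathbf w_2=\sum_l\mathbf e_l/\sqrt{2(J+1)}$ has norm 1 and margin $\sqrt{2/(J+1)}\ge\gamma$.

Fix $l\ge1$. Let $z_r=(\mathbf w_1^{(r)}-\mathbf w_2^{(r)})^\top\mathbf e_l$, and let $S$ be the sum of $s_i$ over the slots holding the $\kappa$ copies of $\mathbf e_l$. Local steps never decrease this coordinate, so for all stepsizes
$$0\le z_{r+1}-z_r\le\frac{2S}{R}\cdot\frac1{1+e^{z_r}}.\tag{10}$$

Let $X=\frac1R\sum_{r<R}\log(1+e^{-z_r})$. Since $1/(1+e^z)\le\log(1+e^{-z})$, we have $z_r\le2SX$ for $r\le R$. Therefore either $2SX\ge1$ or $X\ge\log(1+e^{-1})>0.3$. In both cases $X\ge0.3/(1+S)$.

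The map $s\mapsto s/(1+s)$ is subadditive, and each copy lands on device $i$ with probability $p_i$. Thus $\mathbb E[1/(1+S)]\ge1-\kappa\psi$, and
$$\mathbb E\,\overline{\mathcal L}_R\ge0.3\,\frac{J\kappa}{n}\,(1-\kappa\psi).$$

- If $\psi>1/2$, take $\kappa=1$ and $J=\lfloor\gamma^{-2}\rfloor$. The right side is at least $0.075\,(1-\psi)/(\gamma^2n\psi)$.
- If $\psi\le1/2$, take $\kappa=\min\{n,\lfloor1/(2\psi)\rfloor\}$ and $J=\min\{\lfloor\gamma^{-2}\rfloor,\lfloor n/\kappa\rfloor\}$. Then $1-\kappa\psi\ge\frac12$ and $J\kappa/n\ge\min\{\frac12,1/(8\gamma^2n\psi)\}$.

In both cases the first claim follows from (4).

For the second claim, take $\kappa=1$ and $J=\lfloor\gamma^{-2}\rfloor$. If $\mathbf e_l$ is on device $i$, then (10) gives $z_{r+1}-z_r\le2\omega_ie^{-z_r}$ for all $r$. Whether $z_r$ is bounded or tends to infinity, it follows that $\limsup e^{z_r}/r\le2\omega_i$. So this sample contributes at least $1/(2\bar\eta T_i)$ to $\liminf r\mathcal L(\mathbf W^{(r)})$. Summing over $l$ and taking expectations gives $J/(2\bar\eta T_{\rm har})\ge1/(4\gamma^2\bar\eta T_{\rm har})$. ∎

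### C. Proof of Theorem 6

The dataset contains about $1/q$ *code* samples, each carrying a binary word. The words sum to zero. If exactly one code is on a slow device, the first round leaves a faint imprint of its word in the model. *Amplifier* samples enlarge each bit of the imprint through an unstable oscillation. *Latch* samples then write the bits at full size and end the oscillation. The resulting model misclassifies only the slow code, and only its own device works to repair it.

The amplification rests on the following lemma, proved in Appendix C.

**Lemma 13.** *Let $\lambda\ge500$ and $0<\nu\le0.1$. Suppose that*
$$v_{r+1}=v_r-\lambda\tanh(v_r+\xi_r)+\zeta_r,\qquad|\xi_r|,|\zeta_r|\le\nu,\qquad10\nu\le|v_1|\le\lambda-2 .$$
*Then the signs of $v_r$ alternate, and $|v_r|\ge\min\{1,2^{r-1}|v_1|\}$.*

Below, $o(1)$ refers to $n\to\infty$, uniformly in all other parameters.

**Coordinates.** Put
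$$\mathbf a=\mathbf w_1-\tfrac12(\mathbf w_2+\mathbf w_3),\qquad\mathbf b=\mathbf w_4-\tfrac12(\mathbf w_2+\mathbf w_3),\qquad\mathbf u=\tfrac12(\mathbf w_2-\mathbf w_3).$$
Up to a common shift, the four logits of $\mathbf x$ are $(\mathbf a^\top\mathbf x,\ \mathbf u^\top\mathbf x,\ -\mathbf u^\top\mathbf x,\ \mathbf b^\top\mathbf x)$. In particular, $P_2-P_3=(P_2+P_3)\tanh(\mathbf u^\top\mathbf x)$.

By (1), a sample of weight $\omega$ adds $\omega(\mathbf 1_y-\bar P)\mathbf x^\top$ to $\mathbf W$ in one round, where $\bar P$ is its probability vector averaged over the local steps. It therefore adds the following multiples of $\omega\mathbf x$ to $(\mathbf a,\mathbf b,\mathbf u)$.

| Label | $\bar P$ | Multiples |
|---|---|---|
| 1 | uniform | $(1,0,0)$ |
| 2 | uniform | $(-\frac12,-\frac12,\frac12)$ |
| 4 | uniform | $(0,1,0)$ |
| 1 | $\bar P_4=1$ | $(1,-1,0)$ |
| 1 | $\bar P_2+\bar P_3=1$ | $(\frac32,\frac12,-\frac12(\bar P_2-\bar P_3))$ |

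**Reference trajectory.** Let $N$ be the integer with $1/(4q)<2^N\le1/(2q)$. Then $2\le N\le\Lambda$ and $2^N\le n\Lambda^{-5}$. Set
$$\phi=\Lambda^{-2},\qquad\epsilon=\Lambda^{-3},\qquad\tau=2\Lambda,\qquad h=\eta\phi .$$
Take an orthonormal basis consisting of $\mathbf e_l,\mathbf e'_l$ for $l\in[N]$, together with $\mathbf f,\mathbf g_1,\dots,\mathbf g_4$. Write $\mathbf e=\sum_l\mathbf e_l$ and $\mathbf e'=\sum_l\mathbf e_l'$. For a word $c^*\in\{\pm1\}^N$, to be identified below, define:

| | $1\le r\le\tau$ | $r>\tau$ |
|---|---|---|
| $\hat{\mathbf a}_r$ | $(r-\tau-\frac12)\mathbf e-7\tau\mathbf f$ | $\mathbf e-7\tau\mathbf f$ |
| $\hat{\mathbf b}_r$ | $(\tau-r-\frac12)\mathbf e-2\tau\mathbf e'-7\tau\mathbf f$ | $-2\tau\mathbf e'-7\tau\mathbf f$ |
| $\hat{\mathbf u}_r$ | $\frac12(1-\frac1N)\mathbf f$ | $\frac12(1-\frac1N)\mathbf f-\frac12\sum_lc^*_l\mathbf e_l$ |

**Dataset.** Let $\mathbf z_1=\hat{\mathbf a}_1+\hat{\mathbf u}_1-\mathbf e$, $\mathbf z_2=2\hat{\mathbf u}_1$ and $\mathbf z_4=\hat{\mathbf b}_1+\hat{\mathbf u}_1$. These vectors do not depend on $c^*$ or on the stepsizes.

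| Type | Feature | Label | Copies |
|---|---|---|---|
| latch $l\in[N]$ | $\mathbf e_l$ | 1 | $\lfloor\phi n\rfloor$ |
| amplifier $l\in[N]$ | $\epsilon(\mathbf e_l+\mathbf e_l')$ | 1 | $\lfloor\phi n\rfloor$ |
| code $c\in\{\pm1\}^N$ | $\frac12\mathbf f+\frac1{2N}\sum_lc_l(\mathbf e_l+2\mathbf e_l')$ | 2 | 1 |
| setup $y\in\{1,2,4\}$ | $\frac12\mathbf g_y+4\phi\,\mathbf z_y$ | $y$ | $\lfloor n/4\rfloor$ |
| filler | $\mathbf g_3$ | 3 | the rest |

The entries of $\mathbf z_y$ are $\mathcal O(\Lambda)$. Hence $4\phi\mathbf z_y$ has Euclidean norm $\mathcal O(\Lambda^{-1/2})$ and $\ell_1$-norm $\mathcal O(1)$. A code has squared norm $\frac14+\frac5{4N}<1$ and $\ell_1$-norm 2. So Assumption 1 holds.

For the margin, take $\mathbf w_k=\sqrt\Lambda\,\mathbf g_k$ for each $k$, then add $\mathbf e$ to $\mathbf w_1$ and $2\mathbf f$ to $\mathbf w_2$. The margins are 1 for latches, $\epsilon$ for amplifiers, at least $\frac12$ for codes, and at least $\frac12\sqrt\Lambda-\mathcal O(1)$ for the rest. This model has norm at most $\Lambda$, so Assumption 2 holds with $\gamma=\Lambda^{-4}$.

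The fillers are orthogonal to all other samples and play no further role.

**The split.** Let $Z$ be the number of codes on slow devices. Then $\mathbb EZ=2^Nq=:x\in(\frac14,\frac12]$ and $\mathbb E[Z(Z-1)]\le x^2$. Therefore
$$\Pr(Z=1)\ge\mathbb E[Z-Z(Z-1)]\ge x-x^2\ge\tfrac3{16}.$$
Fix any split with $Z=1$, and let $c^*$ be the slow code. The rest of the proof is deterministic.

Only $qn$ samples are slow, and $\eta\le\bar\eta T_{\max}\le\eta/(1-q)$. So the total weights are:

- $h(1+\mathcal O(\Lambda^{-3}))$ for each latch type and each amplifier type;
- $\frac\eta4(1+\mathcal O(\Lambda^{-5}))$ for each setup type;
- $\mathcal O(h\Lambda^{-3})$ for all codes together.

Let $\mathrm{err}_r$ be the largest absolute coordinate of $(\mathbf a,\mathbf b,\mathbf u)^{(r)}-h(\hat{\mathbf a}_r,\hat{\mathbf b}_r,\hat{\mathbf u}_r)$ along the vectors $\mathbf e_l,\mathbf e'_l,\mathbf f$. We prove by induction that
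$$\mathrm{err}_r\le h\Lambda^{-3/2},\qquad1\le r\le R.\tag{11}$$

**Round 0.** By Lemma 9(3), all probabilities in this round are $\frac14+\mathcal O(n^{-2})$. With uniform probabilities and weights exactly $\eta/4$ and $h$, the setup samples and latches would produce exactly $h(\hat{\mathbf a}_1,\hat{\mathbf b}_1,\hat{\mathbf u}_1)$ on the coordinates in question. The weight errors, probability errors, amplifiers and codes each contribute $\mathcal O(h\Lambda^{-3})$ per coordinate. Thus $\mathrm{err}_1=\mathcal O(h\Lambda^{-3})$.

We need $\mathbf u^{(1)}$ more precisely. At uniform probabilities, only the codes move $\mathbf u$ along $\mathbf e_l$ and $\mathbf e'_l$. Their words sum to zero, and all codes except $c^*$ have the same weight. Hence
$$\mathbf e_l^\top\mathbf u^{(1)}=-c_l^*\sigma(1+o(1)),\qquad\mathbf e_l'^\top\mathbf u^{(1)}=-2c_l^*\sigma(1+o(1)),\tag{12}$$
where
$$\sigma=\frac{\bar\eta(T_{\max}-T_{\min})}{4Nn}\in\Big[\frac{\eta}{8\Lambda n},\frac\eta n\Big].$$
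The probability errors contribute $\mathcal O(\eta n^{-2})=o(\sigma)$ and are included in (12).

Also, $(\mathbf w_y-\mathbf w_k)^\top\mathbf g_y\ge\eta/10$ after round 0, for $y\in\{1,2,4\}$ and $k\ne y$. This quantity never decreases, because only samples of label $y$ have a component along $\mathbf g_y$.

**Leading classes.** Suppose that (11) holds at time $r$. The reference logits, in units of $h$, are as follows.

- A latch has $(r-\tau-\frac12,\,0,\,0,\,\tau-r-\frac12)$ for $r\le\tau$, and $(1,\mp\frac12,\pm\frac12,0)$ for $r>\tau$.
- An amplifier has $\epsilon\,(r-\tau-\frac12,\,0,\,0,\,-\tau-r-\frac12)$ for $r\le\tau$, and $\epsilon\,(1,\mp\frac12,\pm\frac12,-2\tau)$ for $r>\tau$.
- A code $c$ has logits at most $-\tau$ for classes 1 and 4. Its class 2 logit is $(N-1)/(4N)$ for $r\le\tau$, and $(N-1-\langle c,c^*\rangle)/(4N)$ for $r>\tau$. The latter equals $-1/(4N)$ for $c=c^*$ and is at least $1/(4N)$ otherwise.

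By (11), the true logits differ from these by at most $2h\Lambda^{-3/2}$, and by at most $2\epsilon h\Lambda^{-3/2}$ for amplifiers. A setup sample has margin at least $\eta/20-\mathcal O(h\Lambda)\ge\eta/30$. Local steps change any logit by $\mathcal O(n^{-2})$. So throughout round $r$, the classes listed below exceed all the others by at least $\epsilon h/4$.

| | $r<\tau$ | $r=\tau$ | $r>\tau$ |
|---|---|---|---|
| latches | 4 | 2 and 3 | own label |
| amplifiers | 2 and 3 | 2 and 3 | own label |
| code $c^*$ | own label | own label | 3 |
| other codes, setup samples | own label | own label | own label |

Since $\eta\ge\Lambda^9$, we have $\eta e^{-\epsilon h/4}=\eta e^{-\eta/(4\Lambda^5)}\le n^{-5}$. Discarding the unlisted classes therefore changes the update of the whole round by $\mathcal O(n^{-5})$. Up to this error, a sample led by its own label contributes nothing.

**Rounds $1\le r<\tau$.** Latch $l$ adds $h(1+\mathcal O(\Lambda^{-3}))\,(1,-1,0)\,\mathbf e_l$, as the reference trajectory requires. The amplifiers add $\mathcal O(\epsilon h)$ per coordinate. The error thus grows by $\mathcal O(h\Lambda^{-3})$ per round and stays $\mathcal O(h\Lambda^{-2})$. This proves (11) up to time $\tau$.

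Now fix $l$ and let $v_r=\epsilon(\mathbf e_l+\mathbf e'_l)^\top\mathbf u^{(r)}$. In these rounds, up to $\mathcal O(n^{-5})$, only amplifier $l$ moves $\mathbf u$ in the plane of $\mathbf e_l$ and $\mathbf e_l'$. By the intermediate value theorem, a weighted average of values of $\tanh$ on an interval is a value of $\tanh$ on that interval. Hence
$$v_{r+1}=v_r-\lambda\tanh(v_r+\xi_r)+\zeta_r,\qquad|\xi_r|,|\zeta_r|\le n^{-2}.$$
Here $\lambda$ is $\epsilon^2$ times the total weight of amplifier $l$. It does not depend on $r$, and $\lambda=(1+o(1))\eta\Lambda^{-8}\ge500$.

By (12), $v_1$ has sign $-c^*_l$, and $|v_1|=(3+o(1))\epsilon\sigma$ lies in $[1/n,\lambda-2]$. Since $\tau$ is even and $2^{\tau-1}\ge n$, Lemma 13 gives $c_l^*v_\tau\ge1$.

The amplifier does not move $\mathbf u$ along $\mathbf e_l-\mathbf e_l'$. So (12) also gives
$$c_l^*(\mathbf e_l-\mathbf e'_l)^\top\mathbf u^{(\tau)}=\sigma(1+o(1))+\mathcal O(\tau n^{-5})>0 .$$
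Combining the two directions,
$$c_l^*\,\mathbf e_l^\top\mathbf u^{(\tau)}\ge\frac1{2\epsilon}=\frac{\Lambda^3}2.\tag{13}$$

**Round $\tau$.** The latches are now led by classes 2 and 3. By (13), latch $l$ has $\bar P_2-\bar P_3=c_l^*+\mathcal O(\Lambda^{-3})$. It therefore adds $h(\frac32,\frac12,-\frac12c_l^*)\,\mathbf e_l$ up to $\mathcal O(h\Lambda^{-3})$, which is the increment of the reference trajectory. The amplifiers again add $\mathcal O(\epsilon h)$ per coordinate. Thus $\mathrm{err}_{\tau+1}=\mathcal O(h\Lambda^{-2})$.

**Rounds $\tau<r<R$.** Every sample except $c^*$ is now led by its own label, and $c^*$ has weight $\bar\eta T_{\min}/n$. Since $R\le n^2$, the total movement of any coordinate during these rounds is
$$\mathcal O\big(R\bar\eta T_{\min}/n+Rn^{-5}\big)=\mathcal O(\eta\Lambda^{-4})=\mathcal O(h\Lambda^{-2}).$$
This completes the induction for (11).

**The loss.** The amplifiers are misclassified for $1\le r\le\tau$, and $c^*$ is misclassified for $\tau<r\le R$. In the latter range, the loss of $c^*$ is at least the gap between its logits for classes 3 and 2. This gap is at least
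$$\frac h{2N}-4h\Lambda^{-3/2}\ge\frac h{4\Lambda}=\frac{\eta}{4\Lambda^3}.$$
As $R\ge2(\tau+1)$, we obtain $\overline{\mathcal L}_R\ge\eta/(8\Lambda^3n)$. Finally,
$$\frac{\eta^2}{\gamma^2\bar\eta RT_{\min}}=\frac{\Lambda^8\eta\,T_{\rm avg}}{RT_{\min}}\le\frac{2\Lambda^{12}\eta}{n},$$
which gives the second inequality in (5). ∎

### D. Proof of Corollary 7

In this system $1/T_{\rm har}\le2/T_{\max}$, so $\bar\eta T_{\rm eff}\ge\eta/2$. For $\eta=1/4$ and $R\le n^2$ we have $B=\mathcal O(\Lambda^5)$, and Theorem 4 gives $\mathbb E\,\overline{\mathcal L}_R=\mathcal O(\Lambda^{15}/R)$. Take $R$ to be a large constant times $n\Lambda^{15}$. By Markov's inequality, $\overline{\mathcal L}_R<(\log2)/n$ with probability at least $0.99$. Some iterate then gives every true label probability above $1/2$, which proves the first claim.

The second claim follows from Theorem 6, because $T_{\rm avg}/T_{\min}\ge m-1$.

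For the last claim, take $n=m^2$ and $\eta=\Lambda^9$, so that $B_0=\Theta(\Lambda^{13})$. At the horizon of Theorem 6, $\mathbb E\,\overline{\mathcal L}_R=\Omega(1/n)$, while the bound of Theorem 4 is $A\cdot\widetilde{\mathcal O}(1/(mn))$. Hence $A=\widetilde\Omega(\sqrt n)$, that is, $\log A=\Omega(B_0^{1/13})$. ∎

## IV. Conclusion

Under a random split with small stepsizes, `FedAvg` is governed by a shifted harmonic mean of the local step counts. With a large server stepsize, a random split need not protect it from its slowest device, and the bound of [1] is tight up to polylogarithmic factors.

Theorem 6 is an asymptotic worst-case statement, and we have not optimized its exponents. Three questions remain open:

- whether the same effect occurs with two classes, or with a constant per-round stepsize and a small margin;
- whether Theorems 4 and 6 extend to large local stepsizes;
- what the exact dependence on the margin is for small stepsizes, where our bounds give $\gamma^{-3}$ and $\gamma^{-2}$.

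## Appendix A. Proofs of Lemmas 9 and 10

*Lemma 9.* These facts are standard, and most appear in [1]. Part 1 follows by differentiation.

The Hessian is $(\operatorname{diag}P-PP^\top)\otimes\mathbf x\mathbf x^\top\succeq0$. By Gershgorin's theorem its norm is at most $\max_k2P_k(1-P_k)\le\min\{\frac12,2G\}$. A nonnegative $\frac12$-smooth function satisfies $\|\nabla\ell\|^2\le\ell$, and part 1 gives $\|\nabla\ell\|^2\le2\ell^2$. This proves part 2.

For part 3, use $\|\nabla\ell\|\le\sqrt2\min\{1,\ell\}$. This bound holds for any label, and $-\log P_k$ is the loss with label $k$.

For part 4, let $\rho=\|\mathbf V-\mathbf V'\|$. Smoothness gives
$$\ell(\mathbf V)\le\ell(\mathbf V')+\rho\sqrt{\ell(\mathbf V')}+\rho^2/4\le2\ell(\mathbf V')+\rho^2/2 .\qquad∎$$

*Lemma 10.* Expanding the server update gives
$$\|\partial\mathbf W_+\|^2=\|\partial\mathbf W\|^2+2\eta_g\sum_ip_i\langle\partial\mathbf D_{i,T_i}-\partial\mathbf W,\partial\mathbf W\rangle+\|\mathsf S[\partial\mathbf Z]\|^2 .$$
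Twice the $i$th inner product is at most $\|\partial\mathbf D_{i,T_i}\|^2-\|\partial\mathbf D_{i,0}\|^2$. By telescoping over the local steps and Jensen's inequality, this is at most
$$\frac1{n_i}\sum_{j,t}\Big(-2\eta_l\langle\partial\mathbf Z_{ijt},\partial\mathbf D_{i,t}\rangle+\eta_l^2\|\partial\mathbf Z_{ijt}\|^2\Big).$$
Multiply by $\eta_gp_i$ and sum over $i$. ∎

## Appendix B. Proof of Lemma 11

Let $\mu=\eta+\eta_l$, $\mathbf U_1=\gamma^{-1}(\eta+\log(KR))\mathbf W_\star$ and $\mathbf U=\mathbf U_1+\gamma^{-1}\mu\mathbf W_\star$. Then $\|\mathbf U\|=\mathcal O(B)$. Every sample has $\ell(\mathbf U_1)\le e^{-\eta}/R$, so $\mathsf S[\ell(\mathbf U_1)]\le1/R$.

Apply Lemma 10 with the second run fixed at $\mathbf U$, that is, with $\widetilde{\mathbf Z}=0$. Its last two terms are together at most $\mu\,\mathsf S[\|\nabla\ell(\mathbf D)\|^2]\le2\mu\,\mathsf S[G(\mathbf D)]$. Convexity and Lemma 9(1) give
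$$\langle\nabla\ell(\mathbf D),\mathbf D-\mathbf U\rangle\ge\ell(\mathbf D)-\ell(\mathbf U_1)+\mu G(\mathbf D).$$
The terms in $G$ cancel, and (6) yields
$$\|\mathbf W^{(r+1)}-\mathbf U\|^2\le\|\mathbf W^{(r)}-\mathbf U\|^2-\tfrac43F(\mathbf W^{(r)})+2/R .$$
Summing over $r$ proves the first two claims.

Since $B\le B_0(1+\log R)$, we may apply the second claim with $R=r_0=\lceil CB_0^2\log^2(2B_0)\rceil$ for a large absolute constant $C$. This shows that $F(\mathbf W^{(r)})\le1/24$ for some $r<r_0$. It remains to show that $F$ does not increase from then on.

Write the update from $\mathbf W$ as $-\nabla F(\mathbf W)+\mathbf E$. By (6), Lemma 9(1) and $\delta\le\gamma/8$,
$$\|\mathbf E\|\le\sqrt2\,(e^{2\delta}-1)\,\mathsf S[G(\mathbf W)]\le\tfrac\gamma2\,\mathsf S[G(\mathbf W)]\le\tfrac12\|\nabla F(\mathbf W)\| .$$
Lemma 9(2) gives $\nabla^2\log F\preceq\nabla^2F/F\preceq2\mathbf I$. Therefore
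$$\log F(\mathbf W_+)-\log F(\mathbf W)\le\Big(-\frac1{2F(\mathbf W)}+\frac94\Big)\|\nabla F(\mathbf W)\|^2,$$
which is nonpositive when $F(\mathbf W)\le1/24$. ∎

## Appendix C. Proof of Lemma 13

Let $y=|v_r|\in[10\nu,\lambda-2]$ and $y_+=-\operatorname{sign}(v_r)\,v_{r+1}$. Then $y_+=\lambda\tanh(y+\xi)-y+\zeta$ for some $|\xi|,|\zeta|\le\nu$. By induction, it suffices to prove that
$$\min\{1,2y\}\le y_+\le\lambda-2 .$$

For the upper bound, if $y\ge3$ then $y_+\le\lambda-3+\nu$. If $y<3$ then $y_+\le\lambda\tanh3.1\le\lambda-2$, because $1-\tanh3.1>0.004$.

For the lower bound, we use $\tanh0.9>0.7$ and consider three cases.

- If $y\le1$, concavity gives $\tanh(y+\xi)\ge\tanh(0.9y)\ge0.7y$. So $y_+\ge(0.7\lambda-1.1)y\ge2y$.
- If $1\le y\le\lambda/2$, then $y_+\ge0.7\lambda-\lambda/2-0.1\ge1$.
- If $\lambda/2\le y\le\lambda-2$, then $y_+\ge\lambda(1-2e^{0.2-\lambda})-(\lambda-2)-0.1\ge1$. ∎
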